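\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathsf M}
\newcommand{\World}{\mathsf W}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\zin}{z^{\mathrm{in}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\aln}{align}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Optimal Policies Alone Can Require Quantum World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A world model is aligned with reality when the policy that is optimal inside it is also optimal in the true world. This looks much weaker than faithful simulation, since a model can have every probability wrong and still rank the actions correctly. We prove that it can cost just as much memory. For every stationary process we construct one task, with two actions, such that any finite classical or quantum model aligned with the task contains an exact generator of the process. The memory needed for alignment then equals the memory needed for exact generation, up to a universal constant factor. In particular, there is a world, simulated exactly by one qutrit and a small classical register, in which the optimal policy of every finite classical model earns strictly less than the optimal return. The separation of Lumbreras, Ma, Thompson and Gu allowed classical models to decide correctly with vanishing margins, and we show that a four-state model does so in their world. Our separation has no such exception. We also show that no quantum world can force a decision loss that is uniform over all finite classical models.
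\end{abstract}

\maketitle

An agent that plans in a world model is judged by what it earns outside it~\cite{sutton,ha}. The model need not be a good forecaster. Some successful planning systems never predict observations at all~\cite{muzero}, and the principle of value equivalence asks a model to retain only what planning uses~\cite{grimm}. One therefore expects a model built for a single task to need far less memory than a faithful simulator.

This expectation matters for quantum advantage. Quantum memories can generate stochastic processes more economically than classical ones~\cite{gu}, and some processes generated by a qutrit have no finite classical generator~\cite{flw}. If good decisions do not require faithful simulation, these advantages could vanish once a model is judged by its policy alone.

Lumbreras, Ma, Thompson and Gu~\cite{lmtg} raised this problem for world models. They built a clock with an exact qutrit model and proved a dichotomy along one of its trajectories: a finite classical model either recommends wrong actions, or its gap between the best and second-best action becomes arbitrarily small. The second alternative obstructs planning from noisy rollouts, but it allows the model's optimal policy to be exactly right. We show that this happens. Four classical states reproduce the optimal actions of their clock at every reachable history. The dichotomy thus leaves open the question that motivates it.

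\emph{Is there a world with a finite quantum model whose optimal policy cannot be obtained from any finite classical model?} We prove that there is, as a consequence of a general theorem. Any stationary process can be placed inside a fixed betting task so that every finite model with an optimal policy generates the process exactly from one of its memory states. The model is not asked to predict anything, its margins may be arbitrarily small, and its decisions matter only on histories that its own policy visits. Every memory separation for exact generation therefore becomes a separation for optimal control, up to a constant factor.

\section{Framework}

\textbf{True worlds and world models.} We use the setting of Ref.~\cite{lmtg}. A true world $\World$ has finite sets $\mathcal A$ of actions and $\mathcal Y$ of outcomes, each outcome being an observation together with a reward. It is specified by the probabilities $\Pr_\star(y\mid h,a)$, where $h$ is the history of actions and outcomes. A history is reachable if each of its outcomes has positive conditional probability. Rewards are discounted by a factor $\gamma$.

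A finite world model $\M$ has the same alphabets and discount factor. Its memory is described by a real vector space $\mathcal V$. For a classical model of dimension $N$, we have $\mathcal V=\mathbb R^N$, the states are probability vectors, and $\tr$ is the sum of the entries. For a quantum model of dimension $N$, the space $\mathcal V$ consists of the Hermitian $N\times N$ matrices and the states are density matrices. The model has an initial state $\zin$ and linear maps $D_y^{(a)}$, which are nonnegative matrices in the first case and completely positive maps in the second. For each action, $\sum_yD_y^{(a)}$ preserves $\tr$.

Applying these maps along a history $h$ takes $\zin$ to an unnormalized state $z_h$. A query at $h$ starts from $z_h/\tr z_h$, or from a fixed reference state if $z_h=0$. The optimal values and action-values computed from that state are $V_\M^\opt(h)$ and $Q_\M^\opt(h,a)$. The subscript $\star$ denotes the corresponding true quantities.

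\textbf{Alignment.} A \emph{greedy policy} of $\M$ chooses an action maximizing $Q_\M^\opt(h,\cdot)$ at each history. Ties are broken by a fixed rule, possibly randomized, that depends only on the set of tied actions. Some such restriction is needed, since a model with all actions tied could otherwise hide any policy in its tie-breaking.

\begin{definition}[Aligned model]\label{def:aligned}
A model $\M$ is \emph{aligned} with $\World$ if one of its greedy policies, deployed in $\World$ from the empty history, has expected return $V_\star^\opt(\emptyset)$. We write $\aln_C(\World)$ and $\aln_Q(\World)$ for the least dimensions of aligned classical and quantum models.
\end{definition}

\textbf{Generators.} A process on a finite alphabet $\mathcal X$, with $|\mathcal X|\geq2$, assigns probabilities $P(u)$ to words, with $P(\emptyset)=1$ and $\sum_xP(ux)=P(u)$. It is stationary if also $\sum_xP(xu)=P(u)$. A \emph{generator} of $P$ is a model with one action, maps $D_x$ and a state $z$ such that
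\begin{equation}
P(x_1\cdots x_n)=\tr D_{x_n}\cdots D_{x_1}z
\end{equation}
for all words. The least classical and quantum dimensions of a generator are $\gen_C(P)$ and $\gen_Q(P)$. Each of these four minima is $\infty$ when no finite model exists.

\section{Results}

\textbf{Alignment forces exact simulation.} Our main result holds for every stationary process and for both kinds of memory.

\begin{result}\label{res:main}
For every stationary process $P$ there is a true world $\World_P$, with two actions and rewards $\pm1$, that has the following property for every $\gamma\in(0,1)$. Every finite classical or quantum model aligned with $\World_P$ has a memory state from which, under one repeated action, its observations have exactly the law $P$. Moreover,
\begin{equation}\label{eq:main}
\gen_C(P)\leq\aln_C(\World_P)\leq9\gen_C(P)+37,\qquad
\gen_Q(P)\leq\aln_Q(\World_P)\leq9\gen_Q(P)+37.
\end{equation}
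\end{result}

An aligned model may still be a poor predictor from its initial state. What it cannot do is omit the dynamics of $P$.

\textbf{Quantum advantage in expected return.} The Fox--Rubin--Dharmadhikari--Nadkarni (FRDN) process, which underlies the clock of Ref.~\cite{lmtg}, has a qutrit generator and no finite classical one~\cite{fox,dn,flw}. Placing it in our task answers the opening question.

\begin{result}\label{res:separation}
There is a true world with an exact quantum model of dimension $64$, in which only one qutrit is coherent, such that for every $\gamma\in(0,1)$ every greedy policy of every finite classical model has strictly suboptimal expected return. There is also a true world with a finite-dimensional linear representation in which the same is true of every finite quantum model.
\end{result}

The errors occur with positive probability under the deployed policy. Over independent repetitions of the first task, the expected regret of each classical planner therefore grows linearly, while that of the quantum planner is zero.

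\textbf{What classical models can do.} The next two results explain why a new construction was needed and limit how far the separation can be strengthened.

\begin{result}\label{res:clock}
The clock of Ref.~\cite{lmtg}, with the rewards used for its main results, has a four-state classical model whose optimal actions are exactly the true ones, at every reachable history and for every $\gamma\in[0,1)$.
\end{result}

The margins of this model decay exponentially with the age of the clock, so it is consistent with the theorems of Ref.~\cite{lmtg}. An approximate version holds in every quantum world. The \emph{decision loss} of an action $a$ at $h$ is $V_\star^\opt(h)-Q_\star^\opt(h,a)$.

\begin{result}\label{res:approx}
Suppose that a true world has an exact finite quantum model. For every $\gamma\in[0,1)$ and $\varepsilon>0$, there is a finite classical model whose greedy actions have decision loss at most $\varepsilon$ at every reachable history.
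\end{result}

Thus no quantum world forces a decision loss that is bounded below uniformly over classical models, even along a trajectory chosen by an adversary. The alternative of vanishing margins cannot be removed from the uniform bound of Ref.~\cite{lmtg} by changing the world. Together, Results~\ref{res:separation} and~\ref{res:approx} show that finite classical memory can always bring the decision loss arbitrarily close to zero, but cannot always make it zero.

\section{Discussion}

The optimal policy of one task can certify the kind of memory in the model that produced it. Result~\ref{res:main} shows that this is not a special feature of the FRDN process. In the worst case over tasks, modeling a process for the sake of decisions saves no memory over generating it exactly.

Ref.~\cite{lmtg} is the closest earlier work, and we take from it the framework and the use of an irrational rotation to vary a decision. The separations between classical, quantum and linear generators come from Refs.~\cite{fox,dn,monras,flw}; our contribution is to transfer them to optimal policies. Other quantum advantages concern the memory of an agent executing a strategy~\cite{elliott} or classifying a stream~\cite{ng}. Here the agent may know the whole history and plan with unlimited precision. Only the model is finite.

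Unlimited precision usually removes the difference in power between finite classical and quantum machines. Turakainen showed that probabilistic automata reproduce the threshold decisions of arbitrary linear automata~\cite{turakainen}. This covers quantum automata~\cite{ys}, at a quadratic cost in states~\cite{chenwu}. Results~\ref{res:clock} and~\ref{res:approx} adapt his idea. Result~\ref{res:separation} shows that the equivalence fails for planning, because the value of a later decision enters an earlier one.

A separate line of work recovers world models from agents. It uses policies for a family of goals~\cite{richens,cifuentes}, numerical action-values for several rewards~\cite{letcher}, or optimal actions across classes of rewards~\cite{batra}. These arguments, like ours, recall the elicitation of probabilities through bets~\cite{savage}. In our task all the bets arise from one reward function, and the conclusion concerns the internal dynamics of every aligned model, whatever its finite size.

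The task is engineered for the proof, and the model must share the alphabets and discount factor of the true world. The loss in Result~\ref{res:separation} is positive for each classical model, but we give no numerical lower bound. In particular, we do not know whether it is bounded away from zero over all models with a fixed number of states. Such a bound would be the natural first step toward a version that tolerates noise in the quantum memory.

\section{Methods}

\subsection{The betting world}

The world $\World_P$ poses a stopping problem. A setup phase of random length $t$ fixes a prize $c=\cos t\alpha_1$ and an angle $\theta=t\alpha_2$. The agent then watches symbols drawn from a mixture $\mu$ of $P$ and uniform noise, and chooses when to exit. Waiting discounts the prize but reduces an exit fee. After the exit comes a delay of random length $k$, during which the angle advances by $\alpha$ per step. Finally the agent bets on the sign of the cosine of the angle. Definition~\ref{def:world} gives the details.

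The optimal rule is to exit after the word $u$ when $c$ exceeds a threshold $b_u(\theta)$. This threshold includes the value of the future bet, which is a geometrically weighted sum of terms $|\cos(\theta+k\alpha+\text{const})|$. Its graph has a dense set of corners, one family for each future decision.

\subsection{Why an aligned model must generate the process}

A classical model can imitate a quantum signal if it attenuates the signal at each step. This preserves the sign of any single comparison. Our task is designed to forbid attenuation.

At large $t$, the state of any finite model has a leading term, from which we extract a vector $Z(\theta,c)$ that is polynomial in $c$ and trigonometric in $\theta$. Alignment makes the model indifferent between exiting and waiting on the curve $c=b_u(\theta)$. Since $Z$ is smooth, the corners of this curve must come from the model's own future bets. We show that this fixes the ratio between the stakes of those bets and the stakes of the exit decision.

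The bets following the word $ux$ enter two exit decisions, the one at $u$ and the one at $ux$. Hence the model's advantage of exiting, weighted by its probability of the history, is the same multiple of the true one at $u$ and at $ux$. The true weighted advantage has slope $(1-\gamma)\mu(u)$ in $c$. The model has bounded rewards, so it can match this only if, from some state, it gives every word $u$ a probability at least a constant times $\mu(u)$. A martingale argument turns this domination into an exact generator.

\appendix

\section*{Appendix}

\noindent\textbf{Roadmap.} Appendix~\ref{app:values} records three facts about values. Appendix~\ref{app:world} defines and solves the betting world. Appendix~\ref{app:rigidity} proves Result~\ref{res:main} as Theorem~\ref{thm:main} and Result~\ref{res:separation} as Corollary~\ref{cor:separation}. Appendix~\ref{app:classical} proves Results~\ref{res:clock} and~\ref{res:approx} as Theorems~\ref{thm:clock} and~\ref{thm:approx}.

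\noindent\textbf{Notation.} We write $v\succeq u$ if the word $u$ is a prefix of $v$, and $z\geq0$ if $z$ is a nonnegative multiple of a state. Intervals are open and nonempty unless displayed otherwise. Functionals on $\mathcal V$ are extended linearly to its complexification $\mathcal V_{\mathbb C}$.

\section{Values as linear functionals}\label{app:values}

For a policy $\sigma$, let $U^\sigma[z]$ be its expected return in the model when the memory starts in $z$. We use three standard facts~\cite{puterman}, stated for rewards in $[-1,1]$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item[(V1)] $U^\sigma$ is a linear functional on $\mathcal V$, and $|U^\sigma[z]|\leq\tr z/(1-\gamma)$ for $z\geq0$.
\item[(V2)] Greedy policies are optimal in the model. Thus, if a greedy policy continues from $h$ as $\sigma$ does, then $U^\sigma[z_h]=V^\opt_\M(h)\tr z_h\geq U^{\sigma'}[z_h]$ for every $\sigma'$. This is trivial when $z_h=0$.
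\item[(V3)] A policy with optimal true return uses only truly optimal actions at histories that it visits with positive probability. Indeed, its shortfall is the expected discounted sum of its decision losses.
\end{enumerate}

\section{The betting world and its optimal policy}\label{app:world}

\subsection{Definition and exact models}

Fix a stationary process $P$ on $\mathcal X$ and a symbol $0\in\mathcal X$. Put
\begin{equation}
\mu(u):=\tfrac12P(u)+\tfrac12|\mathcal X|^{-|u|}>0,\qquad q:=1-1/|\mathcal X|.
\end{equation}
Choose angles $\alpha,\alpha_1,\alpha_2$ and $(\beta_x)_{x\in\mathcal X}$ that, together with $\pi$, are linearly independent over $\mathbb Q$. Set $\beta(x_1\cdots x_n):=\sum_i\beta_{x_i}$.

A \emph{register} holds a cube root of unity $\zeta$. To \emph{turn it by} $\vartheta$ is to multiply it by an independent cube root of unity $\omega$, drawn with probability $[2+\re(\bar\omega e^{i\vartheta})]/6$. Since $\sum\omega=\sum\omega^2=0$, these probabilities sum to one and
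\begin{equation}\label{eq:turn}
\mathbb E\,\omega=\tfrac14e^{i\vartheta}.
\end{equation}
In particular, a turn by $0$ shrinks the mean of the register by a factor of four.

\begin{definition}[Betting world]\label{def:world}
The world $\World_P$ has actions $\{+,-\}$, identified with $\pm1$, and outcomes $(x,r)\in\mathcal X\times\{\pm1\}$, where $r$ is the reward. It has one hidden register, initially $\zeta=1$, whose hidden role is drawn uniformly from \emph{prize}, \emph{fee} and \emph{dial}. A \emph{blank} outcome is uniform and independent of everything else. The world starts in Setup and has five phases.
\begin{enumerate}
\item \emph{Setup.} Action $+$ gives a blank outcome. If $x\neq0$, a prize, fee or dial register is turned by $\alpha_1$, $0$ or $\alpha_2$, respectively. If $x=0$, Watch begins.
\item \emph{Watch.} Action $+$ (wait) gives the next symbol $x$ of an independent process with law $\mu$, and a fair random reward. A prize register is unchanged, a fee register is turned by $0$, and a dial register is turned by $\beta_x$. Action $-$ (exit) gives a blank outcome, and Delay begins.
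\item \emph{Delay.} Action $+$ gives a blank outcome. If $x\neq0$, a dial register is turned by $\alpha$ and the other kinds are unchanged. If $x=0$, Bet begins.
\item \emph{Bet.} Action $a$ gives an independent uniform symbol and a reward of mean $\frac12\re\zeta$, $-\frac12\re\zeta$ or $\frac a8\re\zeta$ for a prize, fee or dial register, respectively. Then End begins.
\item \emph{End.} Action $+$ gives a blank outcome, and the phase does not change.
\end{enumerate}
In Setup, Delay and End, action $-$ gives the outcome $(0,-1)$ and leads to End.
\end{definition}

The phase is a function of the history, and the world does not depend on $\gamma$.

\begin{lemma}[Exact models]\label{lem:upper}
If $P$ has a classical or quantum generator of dimension $N$, then $\World_P$ has an exact, and hence aligned, model of the same kind with dimension $9N+37$.
\end{lemma}

\begin{proof}
Adding one state that emits uniform symbols gives a generator of $\mu$ with dimension $N+1$. The role and the register take nine joint values. Take the direct sum of nine one-dimensional blocks for each of Setup, Delay and Bet, nine blocks of dimension $N+1$ for Watch, and one state for End. Each step reads the block label and applies Definition~\ref{def:world}. The generator of $\mu$ is initialized when Watch begins and discarded at the exit. An exact model has the true action-values at all reachable histories, so it is aligned.
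\end{proof}

\subsection{The optimal policy}

Fix $\gamma\in(0,1)$. Label a history by the number $t$ of nonzero Setup symbols, the Watch word $u$, and the number $k$ of nonzero Delay symbols. No outcome before the bet carries information about the role or about the random factors in the turns. By~\eqref{eq:turn}, the bet $a$ has conditional mean reward
\begin{equation}\label{eq:bet}
\frac{4^{-t}}6\Bigl[c-4^{-|u|}+a\,4^{-|u|-k-1}\cos\bigl(\theta+\beta(u)+k\alpha\bigr)\Bigr],
\qquad(\theta,c)=(t\alpha_2,\cos t\alpha_1).
\end{equation}

We will let $\theta$ and $c$ vary independently. Define
\begin{equation}
\Theta:=\{\theta\in\mathbb R:\cos(\theta+\beta(u)+k\alpha)\neq0\text{ for all words }u\text{ and all }k\in\mathbb Z\}.
\end{equation}
This set has countable complement and is invariant under translation by $\pm\alpha$ and $\pm2\pi$. By rational independence it contains every $t\alpha_2$. With $p_k:=(1-\gamma q)(\gamma q)^k$, so that $\sum_{k\geq0}p_k=1$, put
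\begin{align}
s_{u,k}(\theta)&:=\sgn\cos(\theta+\beta(u)+k\alpha),\\
m_{u,k}(\theta)&:=\mu(u)\,p_k\,4^{-|u|-k-1}\cos(\theta+\beta(u)+k\alpha),\label{eq:m}\\
e_u(\theta,c)&:=\mu(u)\bigl(c-4^{-|u|}\bigr)+\sum_{k\geq0}s_{u,k}(\theta)m_{u,k}(\theta),\\
\Delta_u(\theta,c)&:=e_u(\theta,c)-\gamma\sum_xe_{ux}(\theta,c)
=(1-\gamma)\mu(u)\bigl(c-b_u(\theta)\bigr).\label{eq:Delta}
\end{align}
The last equality defines $b_u$. We have $e_u=\mu(u)(c-\lambda_u4^{-|u|})$ for some $\lambda_u\in[3/4,1]$. Substituting this into~\eqref{eq:Delta} gives
\begin{equation}\label{eq:threshold}
\tfrac12B_{|u|}<b_u(\theta)<B_{|u|},\qquad B_n:=\frac{4^{-n}}{1-\gamma}.
\end{equation}
In particular, the thresholds decrease strictly as a word is extended.

\begin{lemma}[True optimal actions]\label{lem:policy}
In Setup, Delay and End, the unique optimal action is $+$. In Bet it is $s_{u,k}(\theta)$. In Watch it is to wait if $c<b_u(\theta)$ and to exit if $c>b_u(\theta)$. After any of these actions, every outcome has positive probability.
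\end{lemma}

\begin{proof}
In Setup, Delay and End, action $-$ has value $-1$. A policy that avoids it in these phases earns at least $-1/2$, since only the bet has nonzero mean reward. The claim for Bet follows from~\eqref{eq:bet}.

An exit is followed by a delay of length $k$ with probability $q^k(1-q)$, and the bet is then discounted by $\gamma^{k+2}$. Its value is therefore $\kappa_te_u/\mu(u)$, where $\kappa_t=4^{-t}\gamma^2(1-q)/[6(1-\gamma q)]$. Consider any stopping rule started at $u$. Let $\chi(v)$ be the probability, given that the source emits $v\succeq u$, that the rule waits at all words from $u$ up to and including $v$. Telescoping gives its value as
\begin{equation}
\frac{\kappa_t}{\mu(u)}\Bigl[e_u-\sum_{v\succeq u}\chi(v)\gamma^{|v|-|u|}\Delta_v\Bigr].
\end{equation}
If $c<b_u$, waiting once and then exiting strictly improves on exiting now. If $c>b_u$, then $\Delta_v>0$ for all $v\succeq u$, so waiting is strictly worse. The last assertion holds because $\mu$ is positive and the mean reward of a bet lies in $[-1/2,1/2]$.
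\end{proof}

Let $J_n:=(B_n/4,2B_n)$. By~\eqref{eq:threshold}, if $c\in J_n$, the optimal policy waits at every word shorter than $n$ and exits at every word of length $n+1$. Also $b_u(\theta)\in J_{|u|}$.

\section{Aligned models contain exact generators}\label{app:rigidity}

\subsection{Two lemmas on irrational rotations}

The Skolem--Mahler--Lech theorem states that the zero set of a complex linear recurrence sequence is the union of a finite set and finitely many arithmetic progressions~\cite{lech}. Kronecker's theorem states that if $2\pi,\nu_1,\ldots,\nu_r$ are linearly independent over $\mathbb Q$, then every tail of the sequence $(n\nu_1,\ldots,n\nu_r)$ is dense modulo $2\pi$~\cite{kn}.

\begin{lemma}\label{lem:recurrence}
Let $A$ be a linear map on an $n$-dimensional complex space, and let $a_k=\lambda(A^kg)$ for a vector $g$ and a functional $\lambda$. If, for some interval $I$, we have $a_k=0$ for all large $k$ with $k\alpha\in I+2\pi\mathbb Z$, then $a_k=0$ for all $k\geq n$.
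\end{lemma}

\begin{proof}
By the Skolem--Mahler--Lech theorem, there is a modulus for which each residue class either contains finitely many zeros or eventually contains only zeros. Since $\alpha/\pi$ is irrational, each class contains infinitely many $k$ with $k\alpha\in I+2\pi\mathbb Z$. Hence $a_k=0$ for all large $k$. Write the characteristic polynomial of $A$ as $X^jp(X)$ with $p(0)\neq0$. The recurrence given by $p$ holds from index $j\leq n$ onward and can be run backwards.
\end{proof}

The next lemma is the key step. It says that a polynomial identity satisfied by series in the signs $s_{v,k}$ survives when one sign is replaced by an arbitrary number. These series are relatives of the Hecke--Mahler series, whose algebraic independence is well studied~\cite{masser}. We prove the form we need directly.

Fix a word $u$, and let $\mathcal N(u):=\{u\}\cup\{ux:x\in\mathcal X\}$. By rational independence, the functions $s_{v,k}$ with $v\in\mathcal N(u)$ and $k\geq0$ have pairwise disjoint sets of jumps. Let $\mathcal E$ be a finite-dimensional complex space, let $g\in\mathcal E$, and let $A$ be a linear map on $\mathcal E$ with spectral radius less than one. Write $g_{v,k}\in\mathcal E^{\mathcal N(u)}$ for the tuple with $A^kg$ in position $v$ and zeros elsewhere. Set
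\begin{equation}\label{eq:F}
F(\theta):=\sum_{v\in\mathcal N(u)}\sum_{k\geq0}s_{v,k}(\theta)\,g_{v,k}.
\end{equation}

\begin{lemma}[Freeing one sign]\label{lem:free}
Let $M\geq1$ be an integer and $R$ a polynomial on $\mathbb C\times\mathcal E^{\mathcal N(u)}$ with $R(e^{i\theta/M},F(\theta))=0$ for all $\theta\in\Theta$. Then every interval contains an interval $I$ such that
\begin{equation}
R\bigl(e^{i\theta/M},F(\theta)+\tau g_{v,k}\bigr)=0
\end{equation}
for all $\theta\in I\cap\Theta$, all $\tau\in\mathbb C$, and all $(v,k)$ for which $s_{v,k}$ has a jump in $I$.
\end{lemma}

\begin{proof}
For an interval $J$, let $\Gamma(J):=\{(e^{i\theta/M},F(\theta)):\theta\in J\cap\Theta\}$, and let a bar denote Zariski closure. Descending chains of algebraic sets stabilize, so the given interval contains an interval $I$ for which $\mathcal G:=\overline{\Gamma(I)}$ is minimal. Then $\overline{\Gamma(J)}=\mathcal G$ for every interval $J\subseteq I$, and for its translates by multiples of $2\pi M$.

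Suppose that $s_{v,k}$ jumps at $\theta_*\in I$. Choose $n>k$ with $\theta_*+n\alpha\in I+2\pi M\mathbb Z$. With $A$ acting on each position,
\begin{equation}
F(\theta)=\sum_{v'\in\mathcal N(u)}\sum_{k'<n}s_{v',k'}(\theta)\,g_{v',k'}+A^nF(\theta+n\alpha).
\end{equation}
Take short intervals $J^-,J^+\subseteq I$ immediately to the left and right of $\theta_*$, such that $J^\pm+n\alpha$ lie in a translate of $I$ by a multiple of $2\pi M$. If they are short enough, the finite sum is a constant $f^\pm$ on $J^\pm$. Only one sign jumps at $\theta_*$, so $f^+-f^-$ equals $2g_{v,k}$ or $-2g_{v,k}$.

Let $\Phi(\xi,f):=(e^{-in\alpha/M}\xi,A^nf)$. Since $\Theta$ is invariant under translation by $\pm\alpha$,
\begin{equation}
\Gamma(J^\pm)=(0,f^\pm)+\Phi\bigl(\Gamma(J^\pm+n\alpha)\bigr).
\end{equation}
Taking closures gives $\mathcal G=(0,f^\pm)+\overline{\Phi(\mathcal G)}$ for both signs. Hence $\mathcal G$ is invariant under translation by $(0,2g_{v,k})$. As $R$ vanishes on $\mathcal G$, the claimed identity holds for every even integer $\tau$. It is polynomial in $\tau$, so it holds for all $\tau$.
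\end{proof}

\subsection{From alignment to inequalities}

For the rest of this appendix, $\M$ is a finite model aligned with $\World_P$, and $\hat\sigma$ is a greedy policy with optimal true return. Call a history \emph{on-path} if each of its actions was the unique truly optimal action when it was taken. By (V3), Lemma~\ref{lem:policy} and induction, $\hat\sigma$ visits every on-path history with positive probability and acts optimally there. Since optimal actions allow every outcome, this determines $\hat\sigma$ on all the branches that the model can generate in the rollouts below.

Define
\begin{equation}
D_x:=\sum_rD^{(+)}_{(x,r)},\qquad T:=\sum_{x\neq0}D_x,\qquad G:=\sum_yD_y^{(-)},\qquad z_t:=D_0T^t\zin,
\end{equation}
and $D_{x_1\cdots x_n}:=D_{x_n}\cdots D_{x_1}$. The map $\sum_xD_x$ preserves $\tr$, and $T$ has spectral radius at most one. The sum of $z_h$ over Watch histories with labels $(t,u)$ is $D_uz_t$. The sum over Bet histories with labels $(t,u,k)$ is $D_0T^kGD_uz_t$.

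Let $U^\pm$ be the functional of the policy that plays $\pm$ once and $+$ thereafter. Put
\begin{equation}
\delta:=\tfrac12\gamma^2(U^+-U^-)D_0,\qquad L_k:=\delta\,(\gamma T)^kG,\qquad k_0:=\dim\mathcal V+2.
\end{equation}
For $\theta\in\Theta$, let $\sigma_u(\theta)$ be the following policy. It plays $-$, then plays $+$ until that action returns the symbol $0$. If $k$ nonzero symbols were returned first, it next plays $s_{u,k}(\theta)$, and then $+$ forever. Different values of $k$ are disjoint events, so
\begin{equation}
U^{\sigma_u(\theta)}=U_0+\sum_{k\geq0}s_{u,k}(\theta)L_k,
\end{equation}
where $U_0$ is the functional of the same policy with a fair random bet. Let $\sigma'_u(\theta)$ play $+$ once and, on seeing $x$, follow $\sigma_{ux}(\theta)$. The model's counterpart of $\Delta_u$ is the functional
\begin{equation}
\Lambda_u(\theta):=\bigl(U^{\sigma_u(\theta)}-U^{\sigma'_u(\theta)}\bigr)D_u.
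\end{equation}
For fixed $u$, set $\epsilon_u=1$ and $\epsilon_{ux}=-\gamma$. The two quantities then have parallel expansions,
\begin{align}
\Lambda_u(\theta)&=\Lambda_u^0+\sum_{v\in\mathcal N(u)}\epsilon_v\sum_{k\geq0}s_{v,k}(\theta)\,L_kD_v,\label{eq:Lambda-exp}\\
\Delta_u(\theta,c)&=\Delta_u^0(c)+\sum_{v\in\mathcal N(u)}\epsilon_v\sum_{k\geq0}s_{v,k}(\theta)\,m_{v,k}(\theta).\label{eq:Delta-exp}
\end{align}
Here $\Lambda_u^0$ is a fixed functional and $\Delta_u^0$ is affine in $c$ with slope $(1-\gamma)\mu(u)$. Both series converge uniformly, and each sign is locally constant on $\Theta$. Thus $\Lambda_u$ and $b_u$ are continuous and $2\pi$-periodic on $\Theta$. By (V1),
\begin{equation}\label{eq:bound}
|\Lambda_u(\theta)[z]|\leq\frac{2}{1-\gamma}\tr D_uz\qquad(z\geq0).
\end{equation}

\begin{lemma}[Matching signs]\label{lem:sign}
Let $(\theta,c)=(t\alpha_2,\cos t\alpha_1)$ with $c\in J_{|u|}$. Then $\bigl(c-b_u(\theta)\bigr)\Lambda_u(\theta)[z_t]\geq0$.
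\end{lemma}

\begin{proof}
Every Watch history $h$ with labels $(t,u)$ is on-path. From $h$, the policy $\hat\sigma$ continues as $\sigma_u(\theta)$ if $c>b_u(\theta)$, and as $\sigma_u'(\theta)$ if $c<b_u(\theta)$. Compare these two policies using (V2), and sum over $h$.
\end{proof}

These inequalities would also hold for a model that is indifferent to everything. The next lemma excludes that possibility. Fix $n_0$ with $B_{n_0}<1$, and fix a word $u_0$ of length $n_0$.

\begin{lemma}[Nonzero stakes]\label{lem:stakes}
For infinitely many $t$, there is $k\geq k_0$ with $L_kD_{u_0}z_t\neq0$.
\end{lemma}

\begin{proof}
Infinitely many $t$ satisfy $B_{n_0}<\cos t\alpha_1<2B_{n_0}$. Fix one, and write $s_k=s_{u_0,k}(t\alpha_2)$. The optimal policy exits at $u_0$, so every history in the set $H_k$ of Bet histories with labels $(t,u_0,k)$ is on-path. By (V2), $s_k(U^+-U^-)[z_h]\geq0$ for $h\in H_k$. These numbers sum to $2\gamma^{-k-2}s_kL_kD_{u_0}z_t$.

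Suppose that this sum vanishes for every $k\geq k_0$. Then each term vanishes. If $h\in H_k$, $k\geq k_0$ and $z_h\neq0$, both actions therefore attain $V_\M^\opt(h)$, and $\hat\sigma$ applies its fixed tie-breaking rule. If $z_h=0$, it makes the fixed choice associated with the reference state. But $\hat\sigma$ plays $s_k$ with certainty, and both signs occur for arbitrarily large $k$. One sign must therefore correspond to $z_h=0$ and the other to $z_h\neq0$. So, for $k\geq k_0$, the sequence $\tr D_0T^kGD_{u_0}z_t$ vanishes exactly when $s_k$ has one specified sign. This contradicts Lemma~\ref{lem:recurrence}.
\end{proof}

\subsection{From inequalities to a polynomial identity}

Let $\mathcal K\subseteq\mathcal V$ be the common kernel of all the functionals
\begin{equation}\label{eq:family}
\Lambda_u(\theta)\quad\text{and}\quad L_kD_u\qquad(u\succeq u_0,\ \theta\in\Theta,\ k\geq k_0).
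\end{equation}
Choose a linear projection $\Pi$ on $\mathcal V$ with kernel $\mathcal K$. Each functional in~\eqref{eq:family} takes the same value on $z$ and on $\Pi z$.

\begin{lemma}[Indifference along the threshold]\label{lem:poly}
There are an integer $M\geq1$ and a nonzero function $Z(\theta,c)$, with values in $(\Pi\mathcal V)_{\mathbb C}$ and polynomial in $e^{\pm i\theta/M}$ and $c$, such that
\begin{equation}\label{eq:indifference}
\Lambda_u(\theta)\bigl[Z(\theta,b_u(\theta))\bigr]=0\qquad(u\succeq u_0,\ \theta\in\Theta).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stakes}, $\Pi z_t$ is not eventually zero. The Jordan form of $T$ expresses it, for large $t$, as a sum of exponentials with polynomial coefficients. Retaining the largest modulus $\varrho>0$ that occurs, and the largest degree $j$ at that modulus, gives
\begin{equation}
\Pi z_t=\varrho^tt^j\bigl(y_t+o(1)\bigr),\qquad y_t=\sum_{\omega\in\Omega}e^{i\omega t}y^{(\omega)},
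\end{equation}
where $\Omega\subset\mathbb R$ is finite and $y_{t_0}\neq0$ for some $t_0$.

Extend $2\pi,\alpha_1,\alpha_2$ by numbers $\nu_1,\ldots,\nu_r$ to a basis of their rational span together with $\Omega$. Choose $M$ so that every $M\omega$ has integer coordinates in this basis. Let $j_1(\omega)$ and $j_2(\omega)$ be its coordinates along $\alpha_1$ and $\alpha_2$. Given $(\theta,\phi)\in\mathbb R^2$, Kronecker's theorem supplies a sequence $n\to\infty$ with
\begin{equation}
n\alpha_1\to\frac{\phi-t_0\alpha_1}M,\qquad n\alpha_2\to\frac{\theta-t_0\alpha_2}M,\qquad n\nu_l\to0\pmod{2\pi}.
\end{equation}
Along $t=t_0+Mn$, we have $t\alpha_1\to\phi$ and $t\alpha_2\to\theta$ modulo $2\pi$. Moreover, $\Pi z_t/(\varrho^tt^j)$ tends to
\begin{equation}
Y(\theta,\phi):=\sum_{\omega\in\Omega}e^{i\omega t_0}\,e^{i[j_1(\omega)(\phi-t_0\alpha_1)+j_2(\omega)(\theta-t_0\alpha_2)]/M}\,y^{(\omega)}.
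\end{equation}
Thus $Y$ takes values in $\Pi\mathcal V$, and $Y(t_0\alpha_2,t_0\alpha_1)=y_{t_0}\neq0$.

Let $u\succeq u_0$ and $\theta\in\Theta$. Passing to the limit in Lemma~\ref{lem:sign} gives
\begin{equation}
\bigl(\cos\phi-b_u(\theta)\bigr)\,\Lambda_u(\theta)[Y(\theta,\phi)]\geq0\qquad\text{whenever }\cos\phi\in J_{|u|}.
\end{equation}
Since $b_u(\theta)\in J_{|u|}\cap(0,1)$, the first factor changes sign at each of its zeros. The second is continuous in $\phi$. Hence
\begin{equation}\label{eq:Yzero}
\Lambda_u(\theta)[Y(\theta,\phi)]=0\qquad\text{whenever }\cos\phi=b_u(\theta).
\end{equation}

It remains to replace $\phi$ by $c$. Regard $Y$ as a Laurent polynomial $\widetilde Y(\theta,\eta)$ in $\eta=e^{i\phi/M}$. For $0\leq l<2M$, sum over the roots, with multiplicity, to define
\begin{equation}
Z_l(\theta,c):=\sum_{\eta:\ \eta^{2M}-2c\eta^M+1=0}\eta^l\,\widetilde Y(\theta,\eta).
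\end{equation}
The roots are permuted by inversion, and their power sums are polynomials in $c$. So $Z_l$ is polynomial in $c$. For $-1<c<1$, the roots are the $2M$ distinct numbers $e^{i\phi/M}$ with $\cos\phi=c$. Therefore~\eqref{eq:Yzero} implies~\eqref{eq:indifference} for every $Z_l$. Finally, $Y$ is nonzero at some point with $|\cos\phi|<1$. The Vandermonde matrix of the roots is invertible there, so some $Z_l$ is nonzero. Take this one as $Z$.
\end{proof}

\subsection{The model cannot attenuate its stakes}

\begin{proposition}[One scale for all words]\label{prop:scale}
There is a function $W$ on $\Theta\times\mathbb C$, polynomial in $c$ and not identically zero, such that
\begin{equation}\label{eq:scale}
\Lambda_u(\theta)[Z(\theta,c)]=W(\theta,c)\,\Delta_u(\theta,c)\qquad\text{for every }u\succeq u_0.
\end{equation}
\end{proposition}

\begin{proof}
Fix $u\succeq u_0$. In~\eqref{eq:F}, take $\mathcal E=\mathcal V_{\mathbb C}^*\oplus\mathbb C^2$, which has dimension $k_0$, and
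\begin{equation}
g=(\delta,1,1),\qquad A(\lambda,w_1,w_2)=\Bigl(\gamma\lambda T,\ \frac{\gamma q}4e^{i\alpha}w_1,\ \frac{\gamma q}4e^{-i\alpha}w_2\Bigr).
\end{equation}
The spectral radius of $A$ is at most $\gamma$. If $A^kg=(\lambda,w_1,w_2)$, then
\begin{equation}\label{eq:linear}
L_kD_v=\lambda GD_v,\qquad
m_{v,k}(\theta)=\frac{\mu(v)(1-\gamma q)}{8\cdot4^{|v|}}\Bigl(e^{i(\theta+\beta(v))}w_1+e^{-i(\theta+\beta(v))}w_2\Bigr).
\end{equation}
By~\eqref{eq:Lambda-exp} and~\eqref{eq:Delta-exp}, the quantities $\Lambda_u(\theta)$ and $b_u(\theta)$ are therefore affine in $F(\theta)$, with coefficients polynomial in $e^{\pm i\theta}$. After multiplication by a power of $e^{i\theta/M}$, identity~\eqref{eq:indifference} has the form required by Lemma~\ref{lem:free}. Let $I$ be an interval supplied by that lemma.

Adding $\tau g_{v,k}$ to $F(\theta)$ adds $\tau\epsilon_vL_kD_v$ to $\Lambda_u(\theta)$. It replaces $b_u(\theta)$ by the root in $c$ of $\Delta_u(\theta,c)+\tau\epsilon_vm_{v,k}(\theta)$. Since $m_{v,k}(\theta)\neq0$ on $\Theta$, any prescribed $c\in\mathbb C$ is that root for $\tau=-\Delta_u(\theta,c)/[\epsilon_vm_{v,k}(\theta)]$. The lemma thus gives
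\begin{equation}\label{eq:cross}
m_{v,k}(\theta)\,\Lambda_u(\theta)[Z(\theta,c)]=\Delta_u(\theta,c)\,L_kD_vZ(\theta,c)
\end{equation}
for $\theta\in I\cap\Theta$, $c\in\mathbb C$ and $v\in\mathcal N(u)$, whenever $s_{v,k}$ jumps in $I$.

Fix $\theta$, $c$ and $v$. By~\eqref{eq:linear}, the difference between the two sides of~\eqref{eq:cross} is a linear functional of $A^kg$. It vanishes whenever $k\alpha\in\pi/2-\beta(v)-I+2\pi\mathbb Z$. Lemma~\ref{lem:recurrence} extends~\eqref{eq:cross} to all $k\geq k_0$. Every interval contains such an $I$, and both sides are continuous on $\Theta$. Hence~\eqref{eq:cross} holds for all $\theta\in\Theta$, $c\in\mathbb C$, $v\in\mathcal N(u)$ and $k\geq k_0$.

Define $W_v(\theta,c):=L_{k_0}D_vZ(\theta,c)/m_{v,k_0}(\theta)$, which is polynomial in $c$ and does not refer to $u$. Equation~\eqref{eq:cross} says that $\Lambda_u[Z]=W_v\Delta_u$ for every $v\in\mathcal N(u)$. As $\Delta_u$ is a nonzero polynomial in $c$, we obtain $W_{ux}=W_u$. By induction, all $W_u$ with $u\succeq u_0$ equal one function $W$. This proves~\eqref{eq:scale}, and~\eqref{eq:cross} then gives
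\begin{equation}\label{eq:tail}
L_kD_uZ(\theta,c)=W(\theta,c)\,m_{u,k}(\theta)\qquad(u\succeq u_0,\ k\geq k_0).
\end{equation}

Suppose that $W$ vanishes identically. By~\eqref{eq:tail} and the density of $\Theta$, each $L_kD_u$ in~\eqref{eq:family} annihilates every value of $Z$. Fix $u\succeq u_0$ and $\theta\in\Theta$. For $\theta'\in\Theta$ close to $\theta$, the signs with $k<k_0$ in~\eqref{eq:Lambda-exp} agree at $\theta$ and $\theta'$. Therefore
\begin{equation}
\Lambda_u(\theta)[Z(\theta',c)]=\Lambda_u(\theta')[Z(\theta',c)]=0.
\end{equation}
The left side is analytic in $\theta'$, so it vanishes for all $\theta'$. Every value of $Z$ then lies in $\mathcal K_{\mathbb C}\cap(\Pi\mathcal V)_{\mathbb C}=\{0\}$, contradicting Lemma~\ref{lem:poly}.
\end{proof}

\begin{corollary}[Domination]\label{cor:domination}
There are a state $z_*$ and a constant $C$ such that $P(u)\leq C\tr D_uz_*$ for every word $u$.
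\end{corollary}

\begin{proof}
Choose $\theta\in\Theta$ and a real $c\geq2$ with $W(\theta,c)\neq0$. Write $Z(\theta,c)=z^1-z^2+i(z^3-z^4)$ with all $z^l\geq0$. For $u\succeq u_0$ we have $c-b_u(\theta)\geq1$. Equations~\eqref{eq:Delta}, \eqref{eq:scale} and~\eqref{eq:bound} give
\begin{equation}
(1-\gamma)|W(\theta,c)|\,\mu(u)\leq\bigl|\Lambda_u(\theta)[Z(\theta,c)]\bigr|\leq\frac2{1-\gamma}\tr D_u(z^1+z^2+z^3+z^4).
\end{equation}
After rescaling, there is a vector $z(u_0)\geq0$ with $\mu(u)\leq\tr D_uz(u_0)$ for all $u\succeq u_0$. The word $u_0$ was arbitrary of length $n_0$. With $z:=\sum_{|u_0|=n_0}z(u_0)$, we have $\mu(u)\leq\tr D_uz$ for $|u|\geq n_0$. Summing over extensions gives the same for shorter words. Now use $P\leq2\mu$ and normalize $z$.
\end{proof}

\subsection{Extracting a generator}

The last step is a form of the merging argument of Blackwell and Dubins~\cite{bd}. It is the only place where stationarity is used.

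\begin{theorem}[Alignment forces exact simulation]\label{thm:main}
Let $P$ be stationary and $\gamma\in(0,1)$. Every finite classical or quantum model aligned with $\World_P$ has a state $z_\infty$ with $P(u)=\tr D_uz_\infty$ for all words $u$. The bounds~\eqref{eq:main} hold.
\end{theorem}

\begin{proof}
With $z_*$ from Corollary~\ref{cor:domination}, the formula $P'(u):=\tr D_uz_*$ defines a process. Let $\ell(u):=P(u)/P'(u)\in[0,C]$, with $0/0:=0$. Under $P'$, the values $\ell_n$ of $\ell$ on the first $n$ symbols form a bounded martingale, and so converge in $L^1$. The vectors
\begin{equation}
z^{(n)}:=\sum_{|v|=n}\ell(v)D_vz_*
\end{equation}
are states, since they are nonnegative and have trace $\sum_{|v|=n}P(v)=1$. Stationarity gives $P(u)=\sum_{|v|=n}P(vu)$. Hence
\begin{equation}
\bigl|\tr D_uz^{(n)}-P(u)\bigr|=\Bigl|\sum_{|v|=n}P'(vu)\bigl(\ell(v)-\ell(vu)\bigr)\Bigr|\leq\mathbb E_{P'}\bigl|\ell_n-\ell_{n+|u|}\bigr|\longrightarrow0.
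\end{equation}
The set of states is compact, and any limit point of $z^{(n)}$ serves as $z_\infty$. The maps $D_x$ and the state $z_\infty$ form a generator of the same kind and dimension as the model. This proves the lower bounds in~\eqref{eq:main}. The upper bounds are Lemma~\ref{lem:upper}.
\end{proof}

The proof uses the model's rewards only through linearity and boundedness. It therefore also applies if the model plans with any other expected reward that is linear in its memory state, such as a learned table of rewards on hidden states and actions.

\begin{corollary}[Separations for optimal policies]\label{cor:separation}
There is a world with an exact quantum model of dimension $64$ and no aligned finite classical model for any $\gamma\in(0,1)$. There is a world with a linear representation of dimension $64$ and no aligned finite quantum model for any $\gamma\in(0,1)$.
\end{corollary}

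\begin{proof}
Let $P$ be the stationary binary renewal process in which the number of ones between consecutive zeros equals $n\geq1$ with probability $2^{-n}\sin^2(n/2)$, and equals $0$ otherwise. This is an FRDN process. It has no finite classical generator~\cite{fox,dn}, and it has a quantum generator of dimension three~\cite[Theorem~5]{flw}. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:upper}, with $9\cdot3+37=64$. The resulting model is block diagonal, with blocks of dimension at most three.

A linear representation has the form of a model, but its maps need not preserve a classical or quantum cone. By~\cite[Theorem~7]{flw}, there is a stationary process on three symbols with a three-dimensional linear representation and no finite quantum generator. The direct sum in Lemma~\ref{lem:upper} applies equally to linear representations, and Theorem~\ref{thm:main} excludes an aligned quantum model.
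\end{proof}

\section{Classical models with vanishing margins}\label{app:classical}

\subsection{A four-state model of the clock}

We recall the clock of Ref.~\cite{lmtg}, using its parameters $\lambda\in(0,1/2]$, $\eta\in(0,1-\lambda)$ and $\alpha$. Its age $t$ is the number of consecutive Wait--Tick steps at the end of the history. Wait and Probe return Tick with probability $S(t)$ and Break otherwise. Maintain always returns Break. Wait pays $-1-\eta$ and Maintain pays $-\eta$. Probe pays $1-\lambda-\eta$ on Tick and $-\lambda-\eta$ on Break.

It is shown there that Wait is never optimal, that the action-value of Probe minus that of Maintain is $S(t)-\lambda$, and that
\begin{equation}
S(t)-\lambda=\frac{2\lambda B\sin(\alpha/2)\sin(t\alpha+\varphi+\alpha/2)}{A-B\cos(t\alpha+\varphi)}\qquad(t\geq1),
\end{equation}
with constants $\varphi$ and $A>B>0$, and $\sin(\alpha/2)\neq0$. So there is a constant $\psi$ such that $S(t)-\lambda$ is a positive multiple of $\cos(t\alpha+\psi)$ for every $t\geq1$.

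\begin{theorem}\label{thm:clock}
There is a four-state classical model whose set of optimal actions equals that of the clock at every reachable history, for every $\gamma\in[0,1)$.
\end{theorem}

\begin{proof}
The states are an initial state $o$ and the three values of a register $\zeta$. Wait returns Tick with probability $1/2$ in every state. On a Wait--Tick from $o$, the register is set to $1$ and turned by $\alpha+\psi$. On any other Wait--Tick it is turned by $\alpha$. Probe returns Tick with probability $S(0)$ in state $o$, and $\lambda(1+\re\zeta)$ in state $\zeta$. Maintain returns Break. All steps other than Wait--Tick lead to $o$, and the rewards are those of the clock.

By~\eqref{eq:turn}, the model's probability of Tick under Probe at age $t$ is
\begin{equation}
S_C(0)=S(0),\qquad S_C(t)=\lambda+\lambda4^{-t}\cos(t\alpha+\psi)\quad(t\geq1).
\end{equation}
Every reachable history has positive model probability. Put $H_t:=\max\{S_C(t)-\lambda,0\}<1$ and consider $V(t):=(H_0-\eta)/(1-\gamma)+H_t-H_0$. With continuation value $V$, the better of Probe and Maintain is worth $-\eta+\gamma V(0)+H_t=V(t)$. The value of Wait minus that of Maintain is $-1+\frac\gamma2(H_{t+1}-H_0)<0$. Thus $V$ solves the model's Bellman equation, and Wait is never optimal. The value of Probe minus that of Maintain is $S_C(t)-\lambda$, which has the same sign as $S(t)-\lambda$.
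\end{proof}

\subsection{Approximate alignment with any quantum world}

The following construction combines polynomial approximation with Turakainen's idea of storing a linear recursion in small differences of probabilities~\cite{turakainen}.

\begin{theorem}\label{thm:approx}
Let a true world have an exact quantum model of finite dimension $d$. For every $\gamma\in[0,1)$ and $\varepsilon>0$, there is a finite classical model whose greedy actions have decision loss at most $\varepsilon$ at every reachable history.
\end{theorem}

\begin{proof}
If all outcomes have the same reward, there is nothing to prove. Otherwise, choose outcomes $y_+$ and $y_-$ with rewards $r_+>r_-$, and let $\bar r$ be the mean reward of a uniform outcome.

The optimal action-value $Q_a(\rho)$ of the quantum model is a supremum of uniformly bounded linear functionals, so it is continuous on density matrices. By the Stone--Weierstrass theorem there are polynomials $f_a$ with $|f_a-Q_a|\leq\varepsilon/4$ on that set. Multiplying their terms by powers of $\tr\rho$, we may take all $f_a$ homogeneous of one degree $n\geq1$. Let $C$ bound all $|f_a|$ on density matrices.

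Let $\rho_h$ be the unnormalized quantum state after $h$, and let $v_h\in\mathbb R^{d^{2n}}$ be the coordinate vector of $\rho_h^{\otimes n}$. There are real matrices $K_y^{(a)}$ and real coefficients $\ell_{a,i}$ with
\begin{equation}
v_{hay}=K_y^{(a)}v_h,\qquad f_a(\rho_h)=\sum_i\ell_{a,i}(v_h)_i.
\end{equation}

Fix a small $\kappa\in(0,1)$. The classical model has states $(i,s)$, with $i$ a coordinate and $s=\pm1$, and an absorbing idle state that emits uniform outcomes. It starts in $(i,\sgn(v_\emptyset)_i)$ with probability $\kappa|(v_\emptyset)_i|$, and is otherwise idle. From $(i,s)$ under action $a$, it emits $y$ with total probability
\begin{equation}
\frac1{|\mathcal Y|}+s\kappa\ell_{a,i}\bigl(\mathbf 1\{y=y_+\}-\mathbf 1\{y=y_-\}\bigr).
\end{equation}
Of this probability, an amount $\kappa|(K_y^{(a)})_{ji}|$ goes to the state $(j,s\sgn(K_y^{(a)})_{ji})$, for each $j$, and the rest goes to the idle state. For small $\kappa$, all the remainders are positive. This defines a model under which every history has positive probability.

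By induction, $(z_h)_{(i,+)}-(z_h)_{(i,-)}=\kappa^{|h|+1}(v_h)_i$. The unnormalized expected reward of action $a$ at $h$ is therefore
\begin{equation}
\bar r\tr z_h+(r_+-r_-)\kappa^{|h|+2}f_a(\rho_h).
\end{equation}
Let $h$ be reachable, and let $\sigma$ be a deterministic policy that begins with $a$. For each $j$, the numbers $\tr\rho_{h'}/\tr\rho_h$ sum to one over the $j$-step extensions $h'$ of $h$ under $\sigma$. Their $n$th powers thus sum to at most one. By homogeneity,
\begin{equation}
U^\sigma[z_h]=\frac{\bar r\tr z_h}{1-\gamma}+(r_+-r_-)\kappa^{|h|+2}(\tr\rho_h)^n\Bigl[f_a\Bigl(\frac{\rho_h}{\tr\rho_h}\Bigr)+E_\sigma\Bigr],\qquad|E_\sigma|\leq\frac{C\kappa}{1-\kappa}.
\end{equation}
Choose $\kappa$ so that $C\kappa/(1-\kappa)\leq\varepsilon/4$, and take the supremum over $\sigma$. Up to an increasing affine map that depends on $h$ but not on $a$, each classical action-value lies within $\varepsilon/2$ of $Q_\star^\opt(h,a)$. Any maximizing action therefore has decision loss at most $\varepsilon$.
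\end{proof}

\end{document}
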